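# A Short Proof of Generalization for Bounds on Potential Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned bound on a potential outcome can support a treatment decision only if new patients rarely violate it. The main theorem of Makar, Johansson, Guttag and Sontag (2020) controls this risk through a covering number and the weighted size of the training violations. As printed, the theorem is false, because it uses the same margin on the training data and on the population. We prove it with that margin corrected and the right-hand side unchanged, and we show that the size of the correction is optimal up to a constant factor. The proof averages a product of ratios over swaps of two samples and applies Markov's inequality once. It uses no Bernstein inequality, auxiliary function space or compactness assumption. It also removes a logarithmic factor and the entire term involving the largest importance weight.

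## 1. Introduction

A physician choosing a treatment often needs to know only that the patient's response will stay above or below a threshold. Makar et al. (2020) give the example of anticoagulants, for which clotting time must remain in a healthy range. They propose learning upper and lower bounds on each potential outcome directly from observational data. Their Theorem 1 addresses the reliability of this approach: if a lower bound from a simple class clears the training outcomes by a margin $\gamma$, apart from violations of small total size, then it should rarely fail in the population.

The original argument has two stages. The first treats functions with no training violations. It uses a symmetrization inequality for tail probabilities, a compactness lemma, a moment bound for importance weights and Bernstein's inequality. The second absorbs the violations into an auxiliary function space, and relies on a cited soft-margin argument and a cited estimate of that space's covering numbers.

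We instead work with a product of factors $1+\lambda\cdot(\text{weighted loss})$ over a fresh sample, divided by the corresponding product over the training sample. Two averages of this ratio can be computed exactly. Averaging over the fresh sample produces the population risk. Averaging over swaps between the samples cancels the terms of first order in $\lambda$, leaving only the second moment of the weights. Comparing the two averages gives the theorem, and training violations need no separate construction.

Our contributions are as follows. (i) We show that the printed inequality cannot hold without a change of margin. (ii) We give a self-contained proof, about a page long, of the corrected theorem with its original constants. It holds uniformly over an arbitrary function class and over all sizes of violation. (iii) We obtain a smaller bound from the same proof, which requires only square-integrable weights.

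## 2. Related work

The closest result is that of Makar et al. (2020), and we know of no other proof of it. Their argument combines the importance-weighting analysis of Cortes et al. (2010) with the soft-margin construction of Schölkopf et al. (2001) and Shawe-Taylor & Cristianini (2002). We replace that construction with the familiar observation that a sum of slacks bounds a count of errors (Cortes & Vapnik, 1995).

A second line of work gives uniform bounds for unbounded losses under moment conditions. Cortes et al. (2019; 2021) prove relative deviation bounds using a binomial inequality and then integrate over the level sets of the loss, at the cost of a logarithmic factor. Eshima et al. (2026) obtain a Rademacher bound from a one-sided McDiarmid inequality, which rests on a new tensorization result for relative entropy. Portier (2026) gives an elementary treatment of relative deviations using Jensen's inequality and a sub-Gaussian maximal inequality. It is therefore known that second moments suffice for one-sided bounds. Our aim is to reach the specific constants of Makar et al. by one direct calculation.

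The ingredients of that calculation have earlier sources. Swapping points between two samples goes back to Vapnik & Chervonenkis (1971), and our use of a sup-norm cover between two margins follows Bartlett (1998). Catoni (2007) and Steinke & Zakynthinou (2020) bound exponential moments over swaps and then integrate out the second sample. Factors of the form $1+\lambda u$ are related to the influence functions of Catoni (2012) and are standard in estimation by betting (Waudby-Smith & Ramdas, 2024). Sakhi et al. (2024) apply them to importance weights, for single policies, finite classes and PAC-Bayesian bounds. What we add is the use of a ratio of these factors inside the swapping argument, where one algebraic identity replaces the concentration step.

## 3. Background

Each unit has features $X\in\mathcal X$, a treatment $T\in\{0,1\}$, real potential outcomes $Y(0),Y(1)$ and an observed outcome $Y$.

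**Assumption 1.** The pair $(Y(0),Y(1))$ is independent of $T$ given $X$, the propensities $p(T=t\mid X=x)$ are bounded away from zero, and $Y=Y(T)$.

We fix a treatment $t$ and the size $n=n_t\ge1$ of its group. The training points $z_i=(x_i,y_i)$, for $i=1,\dots,n$, are independent draws from $p_t=p(X,Y\mid T=t)$.

**Definition 1.** The importance weight, its supremum and its second moment are
$$
w(x)=\frac{p(T=t)}{p(T=t\mid X=x)},\qquad C=\sup_x w(x),\qquad d=\mathbb E_{p_t}\big[w(X)^2\big].
$$

Makar et al. write $C_t$ for $C$ and $d_2(p\|p_t)$ for $d$. By Bayes' rule, $w$ is the density of $p(X)$ with respect to $p_t(X)$. By Assumption 1, the law of $Y$ given $X$ and $T=t$ is the law of $Y(t)$ given $X$. Hence, for every measurable $\varphi\ge0$,
$$
\mathbb E_{p_t}\big[w(X)\varphi(X,Y)\big]=\mathbb E\big[\varphi(X,Y(t))\big]. \tag{1}
$$
In particular $w$ has mean one under $p_t$, so $d\ge1$.

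**Definition 2.** Let $\mathcal F$ be a nonempty class of real functions on $\mathcal X$. An $\epsilon$-cover of $\mathcal F$ on a finite set $S\subseteq\mathcal X$ is a family $G$ of real functions on $S$ such that each $f\in\mathcal F$ satisfies $\max_S|f-g|\le\epsilon$ for some $g\in G$. The covering number $\mathcal N(\epsilon,\mathcal F,m)$ is the least $N$ such that every $S$ with at most $m$ points admits an $\epsilon$-cover of size at most $N$.

Logarithms are natural; base 2 would only enlarge the bounds below. As is customary in double-sample arguments, we take all functions and suprema to be measurable.

## 4. Generalization of learned bounds

We consider a lower bound $f$ on $Y(t)$. Upper bounds follow by changing signs.

**Definition 3.** For a real threshold $\theta$, let $\ell_{f,\theta}(x,y)=w(x)\,\mathbf 1\{y-f(x)<\theta\}$. The risk and the empirical risk are
$$
R_f(\theta)=\Pr\big[Y(t)-f(X)<\theta\big],\qquad \widehat R_f(\theta)=\frac1n\sum_{i=1}^n\ell_{f,\theta}(z_i).
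$$
The weighted training violation at margin $\tau$ is
$$
D_f(\tau)=\sum_{i=1}^n w(x_i)\max\{0,\ \tau-(y_i-f(x_i))\}.
$$

By (1), $R_f(\theta)=\mathbb E\,\ell_{f,\theta}(z_1)$. The probability that $f$ overestimates the outcome is $R_f(0)$.

Fix $\gamma>0$ and $\delta\in(0,1)$. For a covering scale $\epsilon$ and a violation $D$, put $s=D/\gamma$ and
$$
k=\left\lceil\log\mathcal N(\epsilon,\mathcal F,2n)+s\log\frac{e(n+s-1)}{s}\right\rceil,
$$
$$
B(\epsilon,D)=\frac{4C\,(k+\log\frac1\delta)}{3n}+\sqrt{\frac{8d\,(k+\log\frac1\delta)}{n}}.
$$
The second summand in $k$ is read as zero when $s=0$. Theorem 1 of Makar et al. concerns linear functions in a kernel feature space. It asserts that, with probability $1-\delta$, a function with $D_f(\gamma)>0$ satisfies
$$
R_f(\gamma)\le B\big(\gamma/2,\ D_f(\gamma)\big). \tag{2}
$$
Their Theorem 1 prints $\exp(n+s-1)$ where their Theorem 2 has $e(n+s-1)$. We use the latter. Since $eu\le\exp(u)$, our upper bounds cover both readings.

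### 4.1 Reliability of re-weighted estimators

Inequality (2) needs a gap between the training margin and the population threshold, as Section 4.2 shows. The following theorem allows this gap to be placed in any of the three parameters.

**Theorem 1.** *Let $\mathcal F$ be any nonempty class of real functions on $\mathcal X$. Fix $\gamma,\epsilon>0$, $\delta\in(0,1)$ and real numbers $\theta,\tau$ with*
$$
\tau\ \ge\ \theta+2\epsilon+\gamma/4 .
$$
*Under Assumption 1, with probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*
$$
R_f(\theta)\ \le\ \sqrt{\frac{8d}{n}\left(\log\mathcal N(\epsilon,\mathcal F,2n)+\frac{D_f(\tau)}{\gamma}+\log\frac1\delta\right)}\ \le\ B\big(\epsilon,D_f(\tau)\big). \tag{3}
$$
*In particular, each of the following holds with probability at least $1-\delta$, simultaneously for all $f\in\mathcal F$:*

- *(a) $R_f(-\gamma/4)\le B(\gamma/2,\,D_f(\gamma))$;*
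- *(b) $R_f(0)\le B(3\gamma/8,\,D_f(\gamma))$;*
- *(c) $R_f(\gamma)\le B(\gamma/2,\,D_f(9\gamma/4))$.*

The complete proof is in Supplement A. **Remarks:**

1. Form (a) keeps the right-hand side of (2) exactly. Form (b) bounds the probability of overestimation itself. Form (c) keeps the left-hand side and the covering scale. For a function $f\in\mathcal F$ fixed before the data are drawn, applying (b) to the class $\{f\}$ bounds $R_f(0)$ by the exact right-hand side of (2).

2. The correction gives up nothing that the original argument supports. In its zero-violation lemma, that argument identifies violations of $f$ at threshold $\gamma$ with violations of a $\gamma$-close cover element $g$ at threshold $0$. Closeness gives only $\ell_{f,-\gamma}\le\ell_{g,0}\le\ell_{f,\gamma}$. That step therefore controls $R_f(-\gamma)$, which is at most the risk bounded in (a).

3. The middle expression in (3) contains neither $C$ nor the logarithm multiplying $D/\gamma$. Its proof uses overlap only through (1) and $d<\infty$.

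4. Makar et al. obtain their further generalization results by estimating the covering number and by taking a union bound over the two treatment groups. Both steps can be applied to Theorem 1, with the corrected margins and with $\delta/2$ for each group in the union bound.

### 4.2 Necessity of the margin correction

Makar et al. assume that the class has bounded range and is *sturdy*, meaning that its restriction to every finite set is compact. Our counterexamples satisfy both conditions.

**Proposition 1.** *Let $\gamma>0$, $\delta\in(0,1)$ and $n\ge100(1+\log\frac1\delta)$. There is a kernel feature space in which the class $\mathcal F$ of linear functions with range in $[0,\gamma]$ is sturdy and has the following property. Write $B_f=B(\gamma/2,D_f(\gamma))$. For each statement below, some distribution satisfying Assumption 1 makes it true on every sample, with $D_f(\gamma)>0$.*

1. *A fixed $f\in\mathcal F$ has $R_f(\gamma)=1$ and $B_f<0.3$.*
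2. *A learned $f\in\mathcal F$ has $R_f(0)\ge0.99$ and $B_f<0.3$.*
3. *A learned $f\in\mathcal F$ has $R_f(\theta)\ge0.99$ for all $\theta>-\gamma/100$, and $B_f<0.85$.*

*Statements 1 and 2 also hold with $\exp(n+s-1)$ in the definition of $k$.*

The proof is in Supplement B. Statement 1 refutes (2), whether it is read for a single function or uniformly. Statement 2 shows that merely replacing $R_f(\gamma)$ by $R_f(0)$ does not repair the uniform version. Statement 3 shows that, for $B$ as defined here, the constant $1/4$ in form (a) cannot be lowered below $1/100$.

## 5. Conclusion

The reliability guarantee of Makar et al. holds with its original constants once the training margin and the population threshold are separated, and some separation is unavoidable. The proof needs only a ratio of products, one algebraic identity and Markov's inequality. It also shows that confounding affects the guarantee only through the second moment of the importance weights.

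## Supplement

### A. Proof of Theorem 1

Write $N=\mathcal N(\epsilon,\mathcal F,2n)$ and $L=\log(N/\delta)>0$. We may assume $N<\infty$. We first compare the risk with the empirical risk, and then bound the empirical risk by the training violation.

**Lemma 1.** *With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*
$$
R_f(\theta)\le\widehat R_f(\theta+2\epsilon)+\sqrt{6dL/n}.
$$

*Proof.* Let $\lambda=\sqrt{2L/(3dn)}$, let $z'$ be an independent copy of the sample $z$, and define
$$
Q(z,z')=\sup_{f\in\mathcal F}\ \prod_{i=1}^n\frac{1+\lambda\,\ell_{f,\theta}(z_i')}{1+\lambda\,\ell_{f,\theta+2\epsilon}(z_i)}.
$$

*Averaging over swaps.* Fix $z$ and $z'$, and take an $\epsilon$-cover $G$ of $\mathcal F$ on their feature points, with $|G|\le N$. If $g\in G$ is $\epsilon$-close to $f$, then $\ell_{f,\theta}\le\ell_{g,\theta+\epsilon}\le\ell_{f,\theta+2\epsilon}$ at all $2n$ points. With $h_g=1+\lambda\ell_{g,\theta+\epsilon}$, it follows that
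$$
Q(z,z')\le\sum_{g\in G}\prod_{i=1}^n\frac{h_g(z_i')}{h_g(z_i)}.
$$
The same $G$ serves after exchanging $z_i$ and $z_i'$ for any set of indices $i$. For $a,b\ge0$ we have
$$
\frac12\left(\frac{1+a}{1+b}+\frac{1+b}{1+a}\right)=1+\frac{(a-b)^2}{2(1+a)(1+b)}\le1+\frac{a^2+b^2}{2}.
$$
Since $0\le h_g-1\le\lambda w$, the average of $Q$ over all $2^n$ exchanges is at most
$$
\sum_{g\in G}\prod_{i=1}^n\frac12\left(\frac{h_g(z_i')}{h_g(z_i)}+\frac{h_g(z_i)}{h_g(z_i')}\right)\le N\prod_{i=1}^n\left(1+\lambda^2\,\frac{w(x_i)^2+w(x_i')^2}{2}\right).
$$
Exchanges preserve the law of $(z,z')$, and the $n$ factors on the right are independent. Hence $\mathbb E\,Q\le N(1+\lambda^2d)^n\le Ne^{n\lambda^2d}$. By Markov's inequality, with probability at least $1-\delta$ over $z$,
$$
\mathbb E_{z'}Q(z,z')\le\exp\big(L+n\lambda^2d\big). \tag{4}
$$

*Averaging over the fresh sample.* Fix a sample $z$ satisfying (4) and any $f\in\mathcal F$. The $z_i'$ are independent, $R_f(\theta)\le1$, and $e^{u-u^2/2}\le1+u\le e^u$ for $u\ge0$. Therefore
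$$
\mathbb E_{z'}Q(z,z')\ge\frac{\big(1+\lambda R_f(\theta)\big)^n}{\prod_{i}\big(1+\lambda\,\ell_{f,\theta+2\epsilon}(z_i)\big)}\ge\exp\left(n\lambda\big(R_f(\theta)-\widehat R_f(\theta+2\epsilon)\big)-\frac{n\lambda^2}{2}\right).
$$
Comparing with (4) and using $d\ge1$ gives
$$
R_f(\theta)-\widehat R_f(\theta+2\epsilon)\le\frac{L}{n\lambda}+\frac{3\lambda d}{2}=\sqrt{\frac{6dL}{n}}.\qquad\square
$$

*Proof of Theorem 1.* Work on the event of Lemma 1. Take $f\in\mathcal F$ and put $s=D_f(\tau)/\gamma$. The first inequality in (3) reads $R_f(\theta)\le\sqrt{8d(s+L)/n}$. If $s\ge n/8$, the right-hand side is at least $1$ and there is nothing to prove.

Suppose $s<n/8$. Every training point with $y_i-f(x_i)<\theta+2\epsilon$ contributes at least $w(x_i)\gamma/4$ to $D_f(\tau)$. Thus
$$
\widehat R_f(\theta+2\epsilon)\le\frac{4s}{n}\le\sqrt{\frac{2s}{n}}.
$$
Lemma 1, the bound $d\ge1$ and the Cauchy–Schwarz inequality now give
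$$
R_f(\theta)\le\sqrt{\frac dn}\,\Big(\sqrt{2s}+\sqrt{6L}\Big)\le\sqrt{\frac{8d\,(s+L)}{n}}.
$$

The second inequality in (3) holds because $n+s-1\ge s$, so that $k\ge\log N+s$. Forms (a), (b) and (c) are the cases $(\theta,\epsilon,\tau)=(-\gamma/4,\gamma/2,\gamma)$, $(0,3\gamma/8,\gamma)$ and $(\gamma,\gamma/2,9\gamma/4)$. $\square$

### B. Proof of Proposition 1

Let $X$ be uniform on $\mathcal X=\{1,\dots,100n\}$ and let $T$ be an independent fair coin, so that $w=C=d=1$. Set $Y(0)=Y(1)=\gamma-a$, where $a\in(0,\gamma)$ is chosen below. Assumption 1 holds.

For the kernel $\mathbf 1\{x=x'\}$, every function on $\mathcal X$ is linear in the features. Hence $\mathcal F=[0,\gamma]^{\mathcal X}$, which is compact and therefore sturdy. The constant function $\gamma/2$ is a $\gamma/2$-cover, so $\mathcal N(\gamma/2,\mathcal F,2n)=1$.

Let $f_0\equiv0$, and let $\hat f$ equal $0$ at the training features and $\gamma$ elsewhere. Both functions have $D_f(\gamma)=na>0$. The residual of $f_0$ is always $\gamma-a$. The residual of $\hat f$ is $-a$ away from the training features, which have total probability at most $0.01$. Consequently
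$$
R_{f_0}(\gamma)=1,\qquad R_{\hat f}(\theta)\ge0.99\quad\text{for all }\theta>-a.
$$

For statements 1 and 2, note that the term involving $s=na/\gamma$ in $k$ is positive and tends to zero with $a$, under either reading of $k$. Choose $a$ so small that $k=1$. Then $k+\log\frac1\delta\le n/100$, and both functions have
$$
B_f\le\frac{4}{300}+\sqrt{0.08}<0.3.
$$

For statement 3, take $a=\gamma/100$, so that $s=n/100$. Then $k\le1+\frac{n}{100}\log(101e)\le1+0.06n$. Hence $k+\log\frac1\delta\le0.07n$, and
$$
B_{\hat f}\le\frac{0.28}{3}+\sqrt{0.56}<0.85.\qquad\square
$$
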